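# Sharp Limits of the Spectral RMIL+ Conjugate Gradient Method Without Line Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The spectral RMIL+ (sRMIL+) conjugate gradient method was proposed with the claim that its directions give sufficient descent for every line search. This claim is incorrect. We determine what can be guaranteed when the step-sizes $t_k$ are prescribed in advance. The objectives have at least two variables, are bounded below, have an $L$-Lipschitz gradient, and may be nonconvex. A descent constant valid on this whole class exists if and only if $\sum t_k^4<\infty$. Every choice of prescribed steps, even one tuned to $\epsilon$, needs $\Omega(\epsilon^{-9/4})$ iterations in the worst case to find a gradient of norm at most $\epsilon$. A constant step of order $\epsilon^{1/4}$ attains this bound. For $t_k=a(k+1)^{-\alpha}/L$ with $a>0$ and $\alpha\ge0$, the property $\liminf\|g_k\|=0$ holds on the whole class exactly when $1/8<\alpha\le1$, or when $\alpha=1/8$ and $a\le\sqrt2$. For every fixed constant step, the iterates diverge on some smooth planar function that satisfies the Polyak–Łojasiewicz inequality.

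**INDEX TERMS** Spectral conjugate gradient method, sufficient descent, prescribed step-sizes, worst-case complexity, lower bounds.

## I. INTRODUCTION

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A spectral conjugate gradient (CG) method starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+t_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}. \tag{2}$$

A classical coefficient is that of Polak, Ribière and Polyak (PRP), $\beta_k^{PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2$; see [1]. Rivaie *et al.* [2] changed its denominator, and Z. Dai [3] added a test, obtaining the RMIL+ coefficient

$$\beta_k=\begin{cases}g_k^Ty_{k-1}/\|d_{k-1}\|^2,&\text{if }0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\0,&\text{otherwise.}\end{cases} \tag{3}$$

Zhang *et al.* [4] and Cheng [5] used the spectral parameter $\theta_k$ to enforce the sufficient descent condition

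$$g_k^Td_k\le-C\|g_k\|^2,\qquad C>0. \tag{4}$$

With the same aim, Awwal *et al.* [6] defined the sRMIL+ method by (2), (3) and

$$\theta_k=-\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{5}$$

They stated that $g_k^Td_k=-\|g_k\|^2$ for all step-sizes, and deduced $\liminf\|g_k\|=0$ under the weak Wolfe conditions. A further spectral RMIL method appears in [7].

A descent property that does not depend on the line search suggests removing the line search altogether. This works for related methods. Sun and Zhang [8] replaced it by a formula involving $g_k$ and $d_k$. The PRP method and the method of shortest residuals converge with small constant steps; see Y.-H. Dai [9]. Gradient descent with step $1/L$ finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations, and its exact constant is known [10]. Safeguarded CG methods with line searches attain the same order [11], [12]. Worst-case bounds for classical CG methods with exact line search on strongly convex functions are given in [13]. We know of no earlier upper or lower bound for sRMIL+ with prescribed steps.

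The identity stated in [6] is false. The quotient $-g_k^Td_k/\|g_k\|^2$ can drift to zero on alternate iterations while growing on the others. We find the speed of this drift and its consequences. For objectives on $\mathbb R^n$, $n\ge2$, that are bounded below and have an $L$-Lipschitz gradient, the contributions are as follows:

- The best worst-case complexity over **all** prescribed positive step-sizes is $\Theta(\epsilon^{-9/4})$. The lower bound assumes neither monotonicity nor boundedness of the steps (Theorems 1 and 3).
- For prescribed steps, (4) holds with one constant on the whole class if and only if $\sum t_k^4<\infty$ (Theorem 4).
- Suppose that $t_k/2\le t_{k+1}\le t_k$ and $\sum t_k=\infty$, and put

$$S_k=\frac12\sum_{j=0}^k(Lt_j)^4,\qquad \Lambda_k=Lt_kS_k^{1/4}. \tag{6}$$

  Then $g_k\to0$ if $\limsup\Lambda_k<2$, and the iterates can diverge if $\liminf\Lambda_k>2$ (Theorems 2 and 5).
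- Power-law steps are classified completely. The critical schedule is $t_k=\sqrt2\,(k+1)^{-1/8}/L$ (Theorem 6).

Section II derives the correct descent identity. Section III proves the positive results. Section IV gives the complexity lower bound, and Section V constructs the divergent example. Section VI applies these results to power-law steps, and Section VII concludes.

## II. THE ALGORITHM

We study the directions of [6] with steps that are fixed before the run.

**Algorithm 1** sRMIL+ Method With Prescribed Step-Sizes

Step 1. Choose $x_0\in\mathbb R^n$ and positive numbers $t_0,t_1,\dots$. Set $k:=0$.

Step 2. If $g_k=0$, stop.

Step 3. Compute $d_k$ and $x_{k+1}$ from (2), (3) and (5).

Step 4. Set $k:=k+1$ and return to Step 2.

*Assumption A:*

1) $f$ is bounded below on $\mathbb R^n$.
2) $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

A run that stops is counted as convergent, so we assume $g_k\ne0$. The directions depend only on the sequence of gradients and are homogeneous of degree one in it. Replacing $(f,t_k)$ by $(f/L,Lt_k)$ therefore preserves the iterates, and **we take $L=1$ in all lemmas and proofs**. A planar example extends to $n>2$ by adding $\frac12\|w\|^2$ in the remaining variables $w$ and starting at $w=0$.

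Let $P_k$ be the orthogonal projection onto $g_k^\perp$, and define

$$c_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad u_k=\frac1{c_k},\quad p_k=u_kd_k,\quad T_k=\frac{\|p_k+g_k\|}{\|g_k\|},\quad h_k=t_kc_k.$$

Thus $x_{k+1}=x_k+h_kp_k$ and $g_k^Tp_k=-\|g_k\|^2$. We call $h_k$ the effective step.

**Lemma 1:** *For any sequence of nonzero vectors $g_k$, we have $c_k>0$, $c_0=c_1=1$, and*

$$u_ku_{k+1}=1+T_k^2=\|p_k\|^2/\|g_k\|^2. \tag{7}$$

*If the test in (3) holds at index $k+1$, then*

$$p_{k+1}=-g_{k+1}+\beta_{k+1}^{PRP}P_{k+1}p_k. \tag{8}$$

*Otherwise $p_{k+1}=-g_{k+1}$.*

*Proof:* Substituting (5) into (2) gives

$$d_{k+1}=\frac{g_k^Td_k}{\|d_k\|^2}\,g_{k+1}+\beta_{k+1}P_{k+1}d_k.$$

Hence $c_{k+1}=c_k\|g_k\|^2/\|d_k\|^2$, which is positive by induction. Together with $p_k+g_k\perp g_k$, this proves (7). Dividing the displayed equation by $c_{k+1}$ gives the formulas for $p_{k+1}$. □

So $p_k$ is Cheng's direction [5] with restarts, and sRMIL+ multiplies it by $c_k$. The chain of equalities in [6, Eq. (15)] exchanges the denominators $\|d_{k-1}\|^2$ and $\|g_{k-1}\|^2$, and thereby loses this factor.

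*Example 1:* Let $f(X,Y)=\frac12(X^2+3Y^2)$ and $x_0=(1,\frac13)$. An exact step gives $g_1=(\frac12,-\frac12)$ and $T_1=\frac12$, and $d_1$ points to the minimizer. Overshoot to $x_2=-\eta x_1$ with $\eta>0$. The test in (3) then fails, and the pattern repeats up to scaling and reflection. By (7), $c_{2j}=(4/5)^j$. These steps satisfy the Wolfe conditions with parameters $\delta<1/2$ and $\sigma$ when $\eta\le\min\{\sigma,1-2\delta\}$. Thus (4) fails even in the setting of [6].

*Remark 1:* The convergence conclusion of [6] under Wolfe steps remains true. By (3) and (8), $T_{k+1}\le\sqrt{1+T_k^2}\,\|g_{k+1}\|/\|g_k\|$. Hence $(1+T_k^2)/\|g_k\|^2\le\sum_{j\le k}\|g_j\|^{-2}$. Zoutendijk's condition $\sum\|g_k\|^2/(1+T_k^2)<\infty$ then gives $\liminf\|g_k\|=0$, as in the classical Fletcher–Reeves argument [1].

## III. CONVERGENCE ANALYSIS

Assumption A holds throughout this section. Put $z_k=\|y_k\|/\|g_k\|$ and $A_k=t_ku_{k+1}=h_k(1+T_k^2)$.

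**Lemma 2:** *For all positive step-sizes,*

$$z_k\le h_k\sqrt{1+T_k^2}=t_k\sqrt{u_{k+1}/u_k},\qquad T_{k+1}\le A_k,\qquad T_{k+1}\le\tfrac12z_k^2+z_kT_k, \tag{9}$$

$$u_{k+2}\le u_{k+1}^{-1}+t_k^2u_{k+1}\le u_k+t_k^2u_{k+1}, \tag{10}$$

$$f(x_{k+1})\le f(x_k)-h_k(1-A_k/2)\|g_k\|^2. \tag{11}$$

*Proof:* The first bound is $\|y_k\|\le h_k\|p_k\|$. With $e=g_{k+1}/\|g_{k+1}\|$, Lemma 1 gives

$$T_{k+1}\le|e^Ty_k|\,\|P_{k+1}p_k\|/\|g_k\|^2\le z_k\sqrt{1+T_k^2}\le A_k.$$

Moreover, $P_{k+1}p_k=P_{k+1}y_k+P_{k+1}(p_k+g_k)$ and $|e^Ty_k|\,\|P_{k+1}y_k\|\le\frac12\|y_k\|^2$. This gives the last bound in (9). Inequality (10) follows from (7) and $T_{k+1}\le A_k$. Finally, (11) is the standard bound $f(x_k+s)\le f(x_k)+g_k^Ts+\frac12\|s\|^2$ with $s=h_kp_k$. □

The next lemma limits how fast $u_k$ can set new records.

**Lemma 3:** *There is an absolute constant $C_0$ with the following property. If $t_k\le\frac12$ and $u_{k+2}>\max\{2,u_k,u_{k+1}\}$, then*

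$$u_{k+2}^4\le u_k^4+t_k^4+C_0t_k^6/u_{k+2}^2. \tag{12}$$

*Proof:* If $u_{k+1}\ge1$, then (10) gives $u_{k+2}\le1+u_{k+1}/4\le\max\{2,u_{k+1}\}$, which is excluded. Hence $u_{k+1}<1<u_k$. Both $z=z_k$ and $h=h_k$ are therefore at most $\frac12$.

Since $u_{k+2}>u_k$, (7) gives $T_{k+1}>T_k$. The last bound in (9) then yields $T_k<T_{k+1}\le z^2$. In particular, $z^2\le h^2(1+T_k^2)\le2h^2$. The Cauchy–Schwarz inequality gives

$$T_{k+1}^2\le\left(\tfrac12z^2+zT_k\right)^2\le\frac{z^4}{4(1-z^2)}+T_k^2.$$

Consequently,

$$\frac{u_{k+2}}{u_k}=\frac{1+T_{k+1}^2}{1+T_k^2}\le1+\frac{h^4(1+z^4)}{4(1-z^2)}=1+\frac{h^4}4+O(h^6).$$

Taking fourth powers gives $u_{k+2}^4\le u_k^4+t_k^4(1+O(h^2))$. The ratio above is at most $2$, so $h\le2t_k/u_{k+2}$. This proves (12). □

**Lemma 4:** *Suppose that, for $k\ge k_0$, we have $t_k\le\frac12$ and a positive nondecreasing sequence $V_k$ satisfies*

$$V_{k+2}-V_k\ge t_k^4+C_0t_k^6V_{k+2}^{-1/2}. \tag{13}$$

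*Then $u_k^4\le V_k+\max\{16,u_{k_0}^4,u_{k_0+1}^4\}$ for all $k\ge k_0$. One may always take*

$$V_k=1+(1+C_0)\sum_{j<k}t_j^4. \tag{14}$$

*Proof:* Suppose that the bound first fails at index $k+2$. Then Lemma 3 applies, and $u_{k+2}^2>V_{k+2}^{1/2}$. Inequalities (12) and (13) give a contradiction. The sequence (14) satisfies (13) because $V_k\ge1$ and $t_k\le1$. □

**Theorem 1:** *Suppose Assumption A holds and $f(x_0)-\inf f\le\Delta$. Let $N\ge1$ and $t_k=N^{-1/9}/(4L)$. Then, for an absolute constant $C_1$,*

$$\min_{0\le k\le N}\|g_k\|^2\le C_1L\Delta N^{-8/9}.$$

*Proof:* Since $\|g_0\|^2\le2\Delta$, we may assume that $N$ is large. Write $t=t_k$. Let $J$ be the first index at most $N$ with $u_J>1/t$, and put $J=N+1$ if there is none. Then $A_k\le1$ for $k\le J-2$, and $T_k\le1$ for $k\le J-1$. By (11),

$$\min_{k\le N}\|g_k\|^2\sum_{k=0}^{J-2}h_k\le2\Delta. \tag{15}$$

If $J=N+1$, then (7) gives $h_k+h_{k+1}\ge2t\sqrt{c_kc_{k+1}}\ge t$. The sum in (15) is at least $t\lfloor N/2\rfloor$.

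If $J\le N$, consider $\max\{2,u_0,\dots,u_k\}^4$. It starts at $16\le(2t)^{-4}$ and exceeds $t^{-4}$ at $k=J$. By Lemma 3, each increase is at most $(1+C_0)t^4$. Hence at least $\frac{15}{16}t^{-8}/(1+C_0)$ indices $k\le J$ satisfy $u_k>1/(2t)$. For each of them,

$$h_{k-1}=tu_k/(1+T_{k-1}^2)\ge\tfrac14.$$

All but one of these terms occur in (15). In both cases the sum is at least a constant multiple of $N^{8/9}$. □

**Theorem 2:** *Suppose Assumption A holds. If $t_k$ is nonincreasing, $\sum t_k=\infty$ and $\limsup\Lambda_k<2$, then $g_k\to0$.*

*Proof:* Boundedness of $\Lambda_k$ forces $t_k\to0$. If $S_k$ is bounded, then Lemma 4 with (14) shows that $u_k$ is bounded, so $A_k\to0$. Otherwise, for each $\eta>0$, the sequence $V_k=(1+\eta)S_{k-2}$ satisfies (13) for large $k$. Then $A_k^4\le(1+\eta)\Lambda_k^4+o(1)$. In both cases $\limsup A_k<2$, and (11) gives

$$\sum h_k\|g_k\|^2<\infty.$$

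For large $k$ we have $T_k\le2$. Hence $h_k+h_{k+1}\ge2t_{k+1}/\sqrt5$, and $\sum h_k=\infty$. By (9), also

$$\bigl|\|g_{k+1}\|^2-\|g_k\|^2\bigr|\le(2z_k+z_k^2)\|g_k\|^2\le(2\sqrt5+2)h_k\|g_k\|^2.$$

Thus $\|g_k\|^2$ converges, and its limit must be zero. □

## IV. LOWER BOUND FOR ARBITRARY STEP-SIZES

We now show that no prescribed sequence improves the order in Theorem 1. As in Powell's counterexamples [14], we choose the gradients first and the function afterwards. Identify $\mathbb R^2$ with $\mathbb C$, and let $i$ denote the imaginary unit.

**Lemma 5:** *Suppose $p_k=-g_k(1-iT_k)$ and $g_{k+1}=e^{(1+i)\zeta}g_k$, where $\zeta$ is real and $|\zeta|\le1/100$. Then $p_{k+1}=-g_{k+1}(1-iT_{k+1})$. If $\zeta\le0$, then $T_{k+1}=0$. If $\zeta\ge0$, then*

$$T_{k+1}=(e^\zeta-\cos\zeta)(\sin\zeta+T_k\cos\zeta),\qquad \zeta^2\le T_{k+1}\le2\zeta(\zeta+T_k). \tag{16}$$

*Proof:* The test in (3) reads $0\le\cos\zeta\le e^\zeta$. In the given range it holds exactly when $\zeta\ge0$. In that case,

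$$\beta_{k+1}^{PRP}=e^\zeta(e^\zeta-\cos\zeta),\qquad P_{k+1}p_k=ie^{-\zeta}(\sin\zeta+T_k\cos\zeta)g_{k+1}.$$

Now apply (8). The bounds follow from $\zeta+\zeta^2/2\le e^\zeta-\cos\zeta\le2\zeta$ and $\zeta-\zeta^3/6\le\sin\zeta\le\zeta$. □

We use the following published interpolation theorem. It is due to Taylor *et al.* [15], with the minimum value supplied by Drori and Shamir [16]. An equivalent statement is [10, Theorem 1].

**Lemma 6:** *Suppose finitely many triples $(x_k,g_k,f_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy, for all $j,l$,*

$$\left|f_l-f_j-\tfrac12(g_j+g_l)^T(x_l-x_j)\right|\le\tfrac14\|x_l-x_j\|^2-\tfrac14\|g_l-g_j\|^2. \tag{17}$$

*Then some $f$ with $1$-Lipschitz gradient satisfies $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\min f=\min_k(f_k-\frac12\|g_k\|^2)$.*

Fix arbitrary positive steps $t_k$, and put $\omega=1/100$. Real numbers $b_0,\dots,b_m$ define vectors $g_k=e^{(1+i)b_k}$, and hence define $p_k$, $T_k$ and $h_k$. Call the sequence *admissible* if

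$$0\le b_k\le2\omega\quad(k\le m),\qquad |b_{k+1}-b_k|\le\omega\min\{h_k,1\}\quad(k<m).$$

Let $\varphi(h)=2h-h^2/8$, so that $\varphi(h)\le8\min\{h,1\}$. The quadratic term reflects the fact that a long step may raise the objective. A similar device is used in [16].

**Lemma 7:** *If $b_0,\dots,b_N$ is admissible, then $g_0,\dots,g_N$ are the gradients of a run of Algorithm 1 on a planar function that satisfies Assumption A and*

$$f(x_0)-\min f\le1+\max_{0\le m\le N}\sum_{k<m}\varphi(h_k). \tag{18}$$

*Proof:* By Lemma 5 and induction, $p_k=-g_k(1-iT_k)$ and $T_k\le\omega$. Therefore

$$|p_k+1|\le\tfrac1{10},\qquad 1\le|g_k|^2\le2,\qquad |g_{k+1}-g_k|\le h_k/50.$$

Starting from $x_0=0$ and $f_0=0$, define

$$x_{k+1}=x_k+h_kp_k,\qquad f_{k+1}=f_k+h_kg_k^Tp_k+h_k^2/8.$$

For $j<l$, put $D=\sum_{j\le k<l}h_k$. Then $|x_l-x_j|\ge0.9D$, and any two gradients with indices in $[j,l]$ differ by at most $D/50$. The left side of (17) is at most $1.1D^2/50+D^2/8<0.15D^2$. The right side exceeds $0.2D^2$. Lemma 6 applies, and $f_k-f_{k+1}\le\varphi(h_k)$ gives (18). □

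The next lemma is the main step. It compares three extensions. The first lengthens the odd steps, the second lengthens the even steps, and the third is their geometric mean.

**Lemma 8:** *There is an absolute constant $C_2$ such that, for every integer $W\ge1$, every admissible sequence $b_0,\dots,b_m$ has an admissible extension to $b_{m+W}$ with*

$$\sum_{k=m}^{m+W-1}\varphi(h_k)\le C_2W^{7/8}.$$

*Proof:* Let $I=\{m,\dots,m+W-1\}$. Denote by $\hat h_k$ the effective steps of the constant extension $b_k=b_m$, for which $T_{k+1}=0$ when $k\in I$. By (7), every extension satisfies

$$h_k=\hat h_k\prod_{j=m}^{k-2}(1+T_{j+1}^2)^{-(-1)^{k-j}},\qquad k\in I. \tag{19}$$

*Step 1: A family of extensions.* Set $B_m=b_m$. For $k\in I$, define recursively

$$\pi_k=\prod_{\substack{m\le j\le k-2\\k-j\text{ even}}}(1+\Theta_j^2),\qquad r_k=\prod_{m\le j\le k-2}(1+\Theta_j^2),$$

$$q_k=\hat h_k/\pi_k,\qquad \zeta_k=\omega\min\{q_k,1\}.$$

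If $B_k<\zeta_k$, call $k$ *rising*, and set $B_{k+1}=B_k+\zeta_k$ and $\Theta_k=\zeta_k^2$. Otherwise call $k$ *falling*, and set $B_{k+1}=B_k-\zeta_k$ and $\Theta_k=0$. Always $0\le B_k\le2\omega$.

Any target values $T_{k+1}\in[0,\Theta_k]$, $k\in I$, are produced by an admissible extension. At a falling index, take $b_{k+1}=\max\{0,b_k-\zeta_k\}$. At a rising index, (16) and the intermediate value theorem give an increment $b_{k+1}-b_k\in[0,\zeta_k]$ that meets the target. Induction gives $0\le b_k\le B_k$. By (19) we have $h_k\ge q_k$, so the increments are admissible.

*Step 2: A fourth-power bound.* For an integer $\ell\ge0$, let $I_\ell=\{k\in I:2^\ell\le r_k<2^{\ell+1}\}$. This is an interval of integers. After its last two indices are removed, the product of $1+\Theta_k^2$ over it is less than $2$. Hence the sum of $\zeta_k^4$ over its rising indices is at most $2$.

A rising index increases $B_k^4$ by at most $16\zeta_k^4$. A falling index decreases it by at least $\zeta_k^4$. Since $0\le B_k^4\le1$, the falling indices contribute at most $33$. Thus

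$$\sum_{k\in I_\ell}\zeta_k^4\le35. \tag{20}$$

*Step 3: The case $\sum_{k\in I}q_k^2r_k^2\ge512W$.* The indices of one parity contribute at least $256W$. Set $T_{j+1}=0$ for $j$ of that parity, and $T_{j+1}=\Theta_j$ for the other $j$. By (19), $h_k=q_kr_k$ on the chosen parity. Hence $\sum_Ih_k^2\ge256W$, and

$$\sum_Ih_k\le\Bigl(W\sum_Ih_k^2\Bigr)^{1/2}\le\frac1{16}\sum_Ih_k^2.$$

It follows that $\sum_I\varphi(h_k)\le0$.

*Step 4: The case $\sum_{k\in I}q_k^2r_k^2<512W$.* Choose $1+T_{j+1}^2=(1+\Theta_j^2)^{1/2}$ for all $j\in I$. Then (19) gives $h_k=q_k\sqrt{r_k}$. By the Cauchy–Schwarz inequality,

$$\sum_{r_k>W^{1/4}}h_k\le W^{-1/8}\sum_Iq_kr_k\le\sqrt{512}\,W^{7/8}.$$

For the remaining indices, use $\min\{h_k,1\}^4\le r_k^2\zeta_k^4/\omega^4$. By (20),

$$\sum_{r_k\le W^{1/4}}\min\{h_k,1\}^4\le35\omega^{-4}\sum_{2^\ell\le W^{1/4}}4^{\ell+1}=O(W^{1/2}).$$

Hölder's inequality bounds the sum of $\min\{h_k,1\}$ over these indices by $O(W^{3/4}W^{1/8})$. Since $\varphi(h)\le8\min\{h,1\}$, the lemma follows. □

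**Theorem 3:** *There is an absolute constant $C_3>0$ with the following property. For all $n\ge2$, $N\ge1$, $L,\Delta>0$ and positive $t_0,\dots,t_{N-1}$, there are a function satisfying Assumption A and a point $x_0$ such that $f(x_0)-\inf f\le\Delta$ and*

$$\min_{0\le k\le N}\|g_k\|^2\ge C_3L\Delta N^{-8/9}.$$

*Proof:* Extend the step sequence arbitrarily. Start with $b_0=0$, and apply Lemma 8 repeatedly with $W=\lceil N^{8/9}\rceil$. Each partial sum in (18) consists of at most $N/W$ complete blocks and fewer than $W$ further terms. It is therefore at most

$$C_2NW^{-1/8}+8W=O(N^{8/9}).$$

Lemma 7 gives a run with $\|g_k\|\ge1$ for $k\le N$ and $f(x_0)-\min f=O(N^{8/9})$. Replacing $f(x)$ by $s^2f(x/s)$ preserves the Lipschitz constant and multiplies the iterates and gradients by $s$. Choose $s>0$ so that the initial gap equals $\Delta$. □

By Theorems 1 and 3, the optimal worst-case iteration count has order $(L\Delta/\epsilon^2)^{9/8}$ as $\epsilon\to0$. This holds even when the steps may depend on $L$, $\Delta$ and $\epsilon$.

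**Theorem 4:** *Fix $n\ge2$, $L>0$ and positive steps $t_k$. There is a constant $C>0$ such that (4) holds for every $k$, every $x_0$ and every $f$ satisfying Assumption A if and only if $\sum t_k^4<\infty$.*

*Proof:* If the series converges, apply Lemma 4 with (14). The finitely many initial values of $u_k$ are bounded independently of $f$ and $x_0$ by (10). Hence $u_k$ is uniformly bounded.

If the series diverges, use Step 1 of Lemma 8 with $m=0$ and $b_0=0$. Then $\hat h_k=t_k$, and the auxiliary sequences do not depend on $W$. If $r_k$ were bounded, then (20) and $q_k\ge t_k/r_k$ would give $\sum\min\{t_k,1\}^4<\infty$, a contradiction. Since $\pi_k\pi_{k+1}=r_{k+1}$, the sequence $\pi_k$ is also unbounded.

Given $k$, take $T_{j+1}=\Theta_j$ when $k-j$ is even and $T_{j+1}=0$ otherwise. By (19), $c_k=1/\pi_k$. Lemma 7 realizes this value on a function satisfying Assumption A. □

## V. A DIVERGENT EXAMPLE

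We next show that the constant $2$ in Theorem 2 is sharp. To keep the Lipschitz constant exact, we use a standard logarithmic cutoff.

**Lemma 9:** *For each $\lambda\in(0,1)$ there are $R\ge2$ and a smooth function $\chi:\mathbb R^2\to[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge R$, with the following property. Let $\Phi$ and $Q$ be smooth functions whose Hessians have norm at most $\lambda$. Suppose that $Q(w)=\Phi(w)$ and $|\nabla Q(w)-\nabla\Phi(w)|\le\rho$, where $\rho>0$. Then the Hessian of*

$$\Phi(x)+\chi\bigl((x-w)/\rho\bigr)\bigl(Q(x)-\Phi(x)\bigr) \tag{21}$$

*has norm at most $1$.*

*Proof:* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi(x)=\psi(\log|x|/\log R)$. At distance $r\ge\rho$ from $w$, the gradient and Hessian of the cutoff in (21) are $O(1/(r\log R))$ and $O(1/(r^2\log R))$. There we also have $|Q-\Phi|\le2r^2$ and $|\nabla Q-\nabla\Phi|\le3r$. So the Hessian of (21) is a convex combination of $\nabla^2\Phi$ and $\nabla^2Q$ plus a term of norm $O(1/\log R)$. Take $R$ large. □

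**Theorem 5:** *Let $n\ge2$. Suppose that $t_k/2\le t_{k+1}\le t_k$ for all $k$ and $\liminf\Lambda_k>2$. Then there are a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption A and a point $x_0$ such that:*

1) *the origin is the only stationary point, and $\|\nabla f\|^2\ge\mu(f-\min f)$ for some $\mu>0$;*
2) *each derivative of $f$ of order at least two is bounded;*
3) *$\|x_k\|$ and $\|g_k\|$ tend to infinity at least geometrically.*

*Proof:* The hypotheses imply $S_k\to\infty$. Choose $\lambda\in(\frac34,1)$ with $\lambda^2\liminf\Lambda_k>2$. Take $R$ from Lemma 9, and put $M=\max\{1,t_0\}$ and $\kappa=1/(100RM^2)$. In the rest of the proof, **$k$ denotes an even index**, and block $k$ consists of the indices $k$ and $k+1$.

*Step 1: Scalar sequences.* Starting from $U_0=1$, define

$$h_k=t_k/U_k,\qquad h_{k+1}=t_{k+1}U_k,\qquad \zeta_k=\begin{cases}\kappa h_k,&U_k<\kappa^{-2},\\ \log(1+\lambda h_k/\sqrt2),&U_k\ge\kappa^{-2},\end{cases}$$

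$$\Theta_k=(e^{\zeta_k}-\cos\zeta_k)\sin\zeta_k,\qquad U_{k+2}=U_k(1+\Theta_k^2).$$

Always $0<\zeta_k\le\kappa M\le1/200$. If $U_k$ were bounded, then $\Theta_k^2\ge\zeta_k^4$ would be at least a fixed multiple of $t_k^4$. This is impossible because $t_k$ is monotone and $S_k\to\infty$. Thus $U_k\to\infty$ and $h_k\to0$. Let $K$ be the first even index with $U_K\ge\kappa^{-2}$.

As $k\to\infty$,

$$U_{k+2}^4-U_k^4\sim4\zeta_k^4U_k^4\sim\lambda^4t_k^4.$$

Monotonicity of the steps gives $U_k^4\sim\lambda^4S_{k+1}$, so $h_{k+1}\sim\lambda\Lambda_{k+1}$. Hence there are $\eta\in(0,1)$ and an even $J\ge K+2$ such that

$$\lambda h_{k+1}\ge2+\eta,\qquad 4Rh_k\le\eta\qquad(k\ge J-2). \tag{22}$$

We also have

$$(\zeta_k+\zeta_{k+2})^2\le\zeta_k. \tag{23}$$

For $k\ne K-2$, this follows from $\zeta_{k+2}\le\zeta_k\le\frac14$. For $k=K-2$, it follows from $\zeta_k+\zeta_{k+2}\le h_k\le2M\kappa^2\le\kappa$ and $\zeta_k=\kappa h_k$.

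*Step 2: The trajectory.* Put

$$D_k=h_k+h_{k+1}e^{(1+i)\zeta_k}(1-i\Theta_k),\qquad \vartheta_k=\arg D_k.$$

Since $0<\Theta_k<\zeta_k$ and $e^{\zeta_k}\cos\zeta_k\ge1$, we have

$$0<\vartheta_k<\zeta_k,\qquad |D_k|\ge h_k+h_{k+1}.$$

Let $\xi=\min_{k<J}\zeta_k$. Define the even iterates by

$$x_J=\xi,\qquad x_{k+2}=x_k-|D_k|\Gamma_k,\qquad \Gamma_k=\begin{cases}i,&k<J,\\ \lambda x_k,&k\ge J.\end{cases}$$

They descend a vertical line until they reach $x_J$. After that they are real and alternate in sign, and $|x_{k+2}|\ge(1+\eta)|x_k|$ by (22). Prescribe

$$g_k=e^{-i\vartheta_k}\Gamma_k,\qquad g_{k+1}=e^{(1+i)\zeta_k}g_k,\qquad x_{k+1}=x_k-h_kg_k.$$

The test in (3) fails at every positive even index. Indeed, if $k+2<J$, then (23) gives

$$g_{k+2}^Tg_{k+1}\ge e^{\zeta_k}\cos(\zeta_k+\zeta_{k+2})\ge(1+\zeta_k)(1-\zeta_k/2)>1=|g_{k+2}|^2.$$

If $k+2\ge J$, the argument of $g_{k+1}/g_{k+2}$ exceeds $\pi/2$ or $\pi$ by $\zeta_k-\vartheta_k+\vartheta_{k+2}\in(0,0.01)$. The inner product is then negative.

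Lemmas 1 and 5 now give, by induction,

$$T_k=0,\qquad u_k=U_k,\qquad u_{k+1}=1/U_k,\qquad p_{k+1}=-g_{k+1}(1-i\Theta_k).$$

So $h_k$ and $h_{k+1}$ are the effective steps, and the displacement over block $k$ is $-g_kD_k=-|D_k|\Gamma_k$. Thus Algorithm 1 follows this trajectory on any function with the prescribed gradients, and property 3) holds.

*Step 3: The function.* Let $\Phi(X+iY)=\frac\lambda2X^2+F(Y)$, where $F$ is smooth and even and satisfies:

- $F(0)=0$, $F''(0)>0$ and $0\le F''\le\lambda$;
- $F'=1$ on $[\frac32,\operatorname{Im}x_0+1]$;
- $F''=\lambda$ for large $|Y|$.

Such an $F$ exists because $\frac32\lambda>1$. The function $\Phi$ is convex, and $|\nabla\Phi(x)|\ge\mu_0|x|$ for some $\mu_0>0$. Every iterate before $x_J$ has height at least $h_{J-1}>2$. At these iterates, $\nabla\Phi(x)=i+\lambda\operatorname{Re}x$.

We modify $\Phi$ on discs of radius $R\rho_k$ by Lemma 9. Each $Q$ is chosen to equal $\Phi$ at the center of its disc.

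For $k<K$, use two discs, centered at $x_k$ and $x_{k+1}$. On each, take $Q$ affine with the prescribed gradient. At both centers, $|\operatorname{Re}x|\le\xi+h_k\zeta_k\le2M\zeta_k$. Both prescribed gradients are within $2\zeta_k$ of $i$. We may therefore take $\rho_k=4M\zeta_k$, which gives the radius $h_k/(25M)$.

For $k\ge K$, use one disc centered at $x_k$, with $\rho_k=2h_k|\Gamma_k|$. Here $|g_k-\nabla\Phi(x_k)|\le2\zeta_k|\Gamma_k|\le\rho_k$ and $|x_{k+1}-x_k|=\rho_k/2$. Moreover,

$$|g_{k+1}-g_k|\le\sqrt2(e^{\zeta_k}-1)|g_k|=\lambda|x_{k+1}-x_k|.$$

Hence a multiple of a reflection, of norm at most $\lambda$, maps $x_{k+1}-x_k$ to $g_{k+1}-g_k$. Let $Q$ be the quadratic with this Hessian and with $\nabla Q(x_k)=g_k$. It has both prescribed gradients.

*Step 4: The discs are disjoint.* For $k\ge K$ we have $h_k\le\kappa^2t_k$. Hence, for every $k$, each disc of block $k$ has radius at most $\min\{t_k,1\}|\Gamma_k|/25$. On such a disc,

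$$|\nabla\Phi-\Gamma_k|\le\left(2M\zeta_k+\tfrac1{25}\right)|\Gamma_k|\le|\Gamma_k|/10. \tag{24}$$

Since $\Gamma_k$ is imaginary for $k<J$ and real for $k\ge J$, (24) separates these two groups of discs.

In the first group, two centers in the same block differ in height by at least $h_k/2$. The last center of block $k$ lies at least $h_{k+1}\ge t_k/2$ above $x_{k+2}$. Each gap exceeds the sum of the adjacent radii.

In the second group, the radii are at most $\eta|x_k|/2$ by (22). Successive centers on the same half-axis have ratio at least $(1+\eta)^2$. These discs are disjoint because $(1+\eta)^2(1-\eta/2)>1+\eta/2$.

The family of discs is locally finite. Making all the modifications gives a smooth $f$ with $\|\nabla^2f\|\le1$ and with the prescribed gradients.

*Step 5: The remaining properties.* On a disc of radius $r$, the function $f-\Phi$ vanishes to first order on the boundary, and its Hessian has norm at most $2$. By (24), $r\le|\nabla\Phi|/20$ on the disc. Using $|\nabla\Phi|^2\le2\Phi$, we obtain

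$$|\nabla f-\nabla\Phi|\le2r\le|\nabla\Phi|/10,\qquad |f-\Phi|\le r^2\le\Phi/200.$$

Thus $f\ge0=f(0)$ and $|\nabla f(x)|\ge0.9\mu_0|x|$ everywhere. Since $f(x)\le\frac12|x|^2$, property 1) follows.

For $k\ge J$, we have $h_k\ge h_{k+1}/U_k^2\ge2/U_k^2$ and $U_k^4=O(k)$. Since $|x_k|$ grows at least geometrically, $\inf\rho_k>0$. Each derivative of $\Phi$ of order at least two is bounded. The product rule applied to (21) now gives property 2). □

*Remark 2:* Both nonconvexity and $n\ge2$ are needed for small steps. If $n=1$, then $P_k=0$ and $d_k=-g_k$. Suppose instead that $f$ is convex, $t_k\le1/L$ and $d_k=-g_k$. Cocoercivity of the gradient gives $\|y_k\|^2\le-g_k^Ty_k$, so $\beta_{k+1}=0$ and $d_{k+1}=-g_{k+1}$. In both cases Algorithm 1 is gradient descent.

*Remark 3:* The obstruction comes from the first term of (5). Replace that term by $1$, as in the construction of [5], and use a constant step $t<1/L$. Then $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|^2\le(1+L^2t^2)\|g_k\|^2$. Each step lowers $f$ by at least a fixed multiple of $\|g_k\|^2$, so the complexity is $O(\epsilon^{-2})$.

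## VI. APPLICATION TO POWER-LAW STEP-SIZES

**Theorem 6:** *Let $n\ge2$ and $t_k=a(k+1)^{-\alpha}/L$, where $a>0$ and $\alpha\ge0$. Algorithm 1 satisfies $\liminf\|g_k\|=0$ for every $x_0$ and every $f$ satisfying Assumption A if and only if*

$$\tfrac18<\alpha\le1,\qquad\text{or}\qquad\alpha=\tfrac18\ \text{ and }\ a\le\sqrt2.$$

*In all these cases, except possibly $(\alpha,a)=(\frac18,\sqrt2)$, we also have $g_k\to0$.*

*Proof:* If $\alpha>1$, take $f=\frac\nu2\|x\|^2$ with $0<\nu<\min\{1,1/a\}$ and $x_0\ne0$. Then $x_k=\prod_{j<k}(1-\nu t_j)x_0$ has a nonzero limit.

If $\alpha\le1$, then $t_k/2\le t_{k+1}\le t_k$ and $\sum t_k=\infty$. Moreover, $\Lambda_k$ tends to $\infty$, $a^2$ or $0$ according as $\alpha<\frac18$, $\alpha=\frac18$ or $\alpha>\frac18$. Theorems 2 and 5 settle every case except $t_k=\sqrt2(k+1)^{-1/8}$.

In that case, take $V_k=4\sqrt k+k^{1/8}$. We have $4(\sqrt{k+2}-\sqrt k)\ge t_k^4$ and $t_k^6V_{k+2}^{-1/2}=O(1/k)$. Hence (13) holds for large $k$. Lemma 4 gives, for some $\gamma>0$ and all large $k$,

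$$A_k\le2+O(k^{-3/8}),\qquad T_k\le3,\qquad \gamma k^{-1/4}\le h_k\le3.$$

Call $k$ *long* if $A_k>1$. By (11), a step that is not long lowers $f$ by at least $\frac12h_k\|g_k\|^2$.

If $k$ is large and long, then $u_k\le10/u_{k+1}<10t_k$. Hence $A_{k-1}\le1$, so $k-1$ is not long. Also $z_{k-1}\le A_{k-1}\le1$, so $\|g_k\|\le2\|g_{k-1}\|$. By (11), step $k$ raises $f$ by at most

$$O(k^{-3/8})\|g_{k-1}\|^2\le\tfrac14h_{k-1}\|g_{k-1}\|^2.$$

Since $f$ is bounded below, the sum of $k^{-1/4}\|g_k\|^2$ over the large indices that are not long is finite. No two large consecutive indices are both long. Therefore $\liminf\|g_k\|=0$. □

*Remark 4:* No fixed power law attains the order in Theorem 1. For $\alpha<\frac18$, this follows from Theorem 5. For $\alpha\ge\frac18$, Lemma 7 with $b_k\equiv0$ shows that the worst value of $\min_{k\le N}\|g_k\|^2$ is $\Omega(L\Delta N^{-7/8})$. This order is attained when $\alpha=\frac18$ and $a$ is small. Indeed, Lemma 4 with (14) gives $A_k^4\le17a^4+2(1+C_0)a^8\le1$. Then $h_k+h_{k+1}\ge t_{k+1}$, and summing (11) gives the matching upper bound.

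## VII. CONCLUSION

The sRMIL+ directions are always descent directions, but their descent constant follows the recursion (7) and can tend to zero. For prescribed steps under Assumption A in dimension at least two, this has three sharp consequences. Uniform sufficient descent is equivalent to $\sum t_k^4<\infty$. The optimal worst-case complexity is $\Theta(\epsilon^{-9/4})$. Among power laws, the asymptotically largest globally convergent schedule is $\sqrt2(k+1)^{-1/8}/L$.

These lower bounds do not cover steps chosen adaptively from the iterates. We have not decided whether $g_k\to0$ always holds at the critical schedule.

## REFERENCES

[1] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific J. Optim.*, vol. 2, no. 1, pp. 35–58, 2006.

[2] M. Rivaie, M. Mamat, L. W. June, and I. Mohd, "A new class of nonlinear conjugate gradient coefficients with global convergence properties," *Appl. Math. Comput.*, vol. 218, no. 22, pp. 11323–11332, 2012.

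[3] Z. Dai, "Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties," *Appl. Math. Comput.*, vol. 276, pp. 297–300, 2016.

[4] L. Zhang, W. Zhou, and D. Li, "Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search," *Numer. Math.*, vol. 104, no. 4, pp. 561–572, 2006.

[5] W. Cheng, "A two-term PRP-based descent method," *Numer. Funct. Anal. Optim.*, vol. 28, pp. 1217–1230, 2007.

[6] A. M. Awwal, I. M. Sulaiman, M. Malik, M. Mamat, P. Kumam, and K. Sitthithakerngkiet, "A spectral RMIL+ conjugate gradient method for unconstrained optimization with applications in portfolio selection and motion control," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3081570.

[7] N. Salihu, P. Kumam, A. M. Awwal, I. M. Sulaiman, and T. Seangwattana, "The global convergence of spectral RMIL conjugate gradient method for unconstrained optimization with applications to robotic model and image recovery," *PLoS ONE*, vol. 18, no. 3, Art. no. e0281250, 2023.

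[8] J. Sun and J. Zhang, "Global convergence of conjugate gradient methods without line search," *Ann. Oper. Res.*, vol. 103, pp. 161–173, 2001.

[9] Y.-H. Dai, "Convergence of conjugate gradient methods with constant stepsizes," *Optim. Methods Softw.*, vol. 26, no. 6, pp. 895–909, 2011.

[10] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, "The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions," *Optim. Lett.*, vol. 16, 2022, arXiv:2104.05468.

[11] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO J. Comput. Optim.*, vol. 10, 2022.

[12] A. Neumaier, M. Kimiaei, and B. Azmi, "Globally linearly convergent nonlinear conjugate gradients without Wolfe line search," *Numer. Algorithms*, vol. 97, 2024.

[13] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses," 2023, arXiv:2301.01530.

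[14] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*. Berlin, Germany: Springer, 1984, pp. 122–141.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, no. 3, pp. 1283–1313, 2017.

[16] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. 37th Int. Conf. Mach. Learn.*, vol. 119, 2020, pp. 2658–2667.
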